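# A Note on a Single Reduction for the Relative Sign and Global Minimum Problems in Symmetric Connectionist Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banerjee and Kasif showed that two questions about symmetric connectionist networks with integer weights are NP-complete.

1. Does some state have energy at most a given negative bound? (This question is strongly NP-complete.)
2. Does some local minimum of the energy give opposite signs to two specified nodes?

Their proofs rest on the hardness of MAX CUT and of PARTITION respectively. In this note we obtain both results from one reduction that starts at satisfiability. The network has a node for each occurrence of a literal and two further nodes. The proof consists of one counting identity and three short implications, and it assumes only Cook's theorem. The weights are positive and less than twice the number of nodes, so the second question is strongly NP-complete as well.

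## 1. Introduction

A symmetric connectionist network computes by descending to a local minimum of its energy [Ho]. The main results of Banerjee and Kasif [BK] say that it is hard to determine where such a descent can end. Their Propositions 3 and 4 concern the lowest energy of any state. Their Proposition 7 concerns the relative sign of two nodes in a local minimum.

Each of their proofs is the last link in a chain of reductions, and the encoding of an arbitrary NP problem is done in the earlier links. Counted from satisfiability, the familiar arguments run as follows.

1. For the global problem, one passes to 3-satisfiability, then to not-all-equal satisfiability, then to MAX CUT [Pa], and then to networks.
2. For the relative sign problem, one passes to 3-satisfiability, then to SUBSET SUM by an encoding in the digits of large integers [Si], then to PARTITION, and then to networks.

We replace both chains by one construction. It contains two nodes $s$ and $t$, and it has three properties.

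1. While $s$ and $t$ agree, the energy stays at or above a known level.
2. If the formula is satisfiable, some state has energy below that level.
3. A local minimum in which $s$ and $t$ disagree displays a satisfying assignment.

For a satisfiable formula, the first two properties force $s$ and $t$ apart in a global minimum. A global minimum is also a local one, so we never have to construct a stable state and check it node by node. This is also why one argument settles both problems.

The simplification is in the complete proof, counted from Cook's theorem. If the hardness of MAX CUT and PARTITION is taken for granted, the last links of the two chains are shorter than our argument. However, PARTITION is solvable in pseudo-polynomial time [GJ], so that route does not give hardness for small weights, as ours does.

## 2. Hardness Proofs for Connectionist Networks

Several of our ingredients are classical. The graph of conflicts among occurrences of literals is the complement of the graph in Karp's reduction to CLIQUE [Ka]. Independent sets were expressed by a quadratic energy in the work of Barahona [Ba] for global minima, and of Luby [Lu] for local minima. Absorbing linear terms into one reference node, our $t$, goes back to Hammer [Ha]. Together these ideas already give a short proof for the global problem alone.

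What we add is the node $s$. It switches on the reward for a large independent set, and its own stability tests whether the set is large enough. Gilboa and Zemel [GZ] and Conitzer and Sandholm [CS] use a similar plan for Nash equilibria. In their games a default solution always exists, and a solution of another kind exists only for yes-instances.

Karp's reduction to MAX CUT uses large weights. The small-weight hardness needed for Proposition 3 of [BK] is due to Garey, Johnson and Stockmeyer [GJS]. The shortest passage from PARTITION to relative signs that we know joins $s$ and $t$ to the $i$th item by two edges whose weight is that item's size. Lampis [La, Theorem 3] uses this graph for the problem of finding a lightest stable cut.

Kobayashi, Kurita and Yamaguchi [KKY, Theorem 8] prove, by way of not-all-equal satisfiability, that it is NP-complete to decide whether a multigraph has two stable cuts. Their theorem implies that the relative sign problem is hard under Turing reductions for small weights of both signs. To see this, find one local minimum, negate the weights of the edges that it cuts, and query every pair of nodes.

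We have not found the construction below in the literature. We were unable to consult the related papers [GLL] and [KBDS], and we claim no priority for the small-weight statement itself.

## 3. The Hopfield Model

A network on $N$ nodes is given by a symmetric integer matrix $W$ with zero diagonal. Its edges are the pairs $\{i,j\}$ with $w_{ij}\neq 0$. A *state* is a vector $x\in\{+1,-1\}^N$, and its *energy* is

$$J(x)=x^{T}Wx .$$

To *flip* a node is to reverse its sign. A state is a *local minimum* if no single flip lowers $J$. It is a *global minimum* if no state has lower energy.

### 3.1. Statement of the Problems

**Global Minimum Decision (GMD) Problem**

*Instance:* A network $W$ and an integer $K<0$.

*Question:* Is $J(x)\le K$ for some state $x$?

**Relative Sign (RS) Problem**

*Instance:* A network $W$ and two nodes $s$ and $t$.

*Question:* Is $x_s\ne x_t$ in some local minimum $x$?

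The *Global Minimum problem* asks us to output a global minimum. We call a decision problem *strongly NP-complete* if it remains NP-complete when the absolute values of all its numbers are bounded by a polynomial in $N$.

We use one outside result.

**Cook's Theorem** ([Co], [Ka]): Deciding whether a Boolean formula in conjunctive normal form is satisfiable is NP-complete under polynomial-time many-one reductions.

### 3.2. Graph-Theoretic Reformulation

An edge is *cut* by $x$ if its ends have opposite signs. Let $c(x)$ be the total weight of the cut edges, and let $T$ be the total weight of all edges. An edge of weight $w$ contributes $-2w$ to $J$ if it is cut and $2w$ otherwise. Hence

$$J(x)=2T-4c(x). \tag{1}$$

Thus a local minimum is a state in which no flip raises $c$, and a global minimum is a state that maximizes $c$.

## 4. The Reduction

Let $\varphi$ be a formula in conjunctive normal form with $m\ge1$ nonempty clauses. (Formulas with no clause or with an empty clause are trivial to decide.) By writing a literal twice where necessary, we may assume that each clause has at least two occurrences of literals. Let $n$ be the total number of occurrences, so that $n\ge 2m$.

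Two distinct occurrences *conflict* if they lie in the same clause or if one is the negation of the other. Let $q$ be the number of conflicting pairs, and let $d_v$ be the number of occurrences that conflict with $v$. Then $1\le d_v\le n-1$ and $2q=\sum_v d_v\ge n$.

### 4.1. The Construction

**Input:** The formula $\varphi$.

**Output:** A network on $N=n+2$ nodes, with specified nodes $s$ and $t$.

**Method:** Take one node for each occurrence, add $s$ and $t$, and insert the edges listed in Figure 1.

| Edge | Weight |
|---|---|
| $uv$, for each conflicting pair $\{u,v\}$ | $2$ |
| $sv$, for each occurrence $v$ | $1$ |
| $tv$, for each occurrence $v$ | $2d_v-1$ |
| $st$ | $n-2m+1$ |

*Figure 1. The network of $\varphi$*

The construction takes polynomial time. Every edge weight is a positive integer less than $2N$.

### 4.2. The Weight of a Cut

Given a state $x$, let $A$ be the set of occurrences that have the same sign as $t$. Let $e(A)$ be the number of conflicting pairs inside $A$.

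**Proposition 1:** For every state $x$ of this network,

$$
c(x)=\begin{cases}
4q-4e(A) & \text{if } x_s=x_t,\\[2pt]
4q-4e(A)+\bigl(2|A|-2m+1\bigr) & \text{if } x_s\ne x_t .
\end{cases}\tag{2}
$$

**Proof:** Split the weight of each edge $tv$ into the parts $2d_v$ and $-1$.

The conflict edges and the parts $2d_v$ together form a superposition of $q$ triangles $tuv$, one for each conflicting pair $\{u,v\}$, with weight $2$ on every side. Such a triangle has no cut side if $u,v\in A$, and it has two cut sides otherwise. The triangles therefore contribute $4q-4e(A)$.

There remain the weight $1$ on each $sv$, the weight $-1$ on each $tv$, and the edge $st$. If $x_s=x_t$, then $st$ is not cut, and the contributions of $sv$ and $tv$ cancel. If $x_s\ne x_t$, then $st$ is cut, $sv$ is cut exactly when $v\in A$, and $tv$ is cut exactly when $v\notin A$. These contribute

$$(n-2m+1)+|A|-(n-|A|)=2|A|-2m+1. \qquad\blacksquare$$

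## 5. Complexity Results

Both hardness results follow from the next equivalence.

**Proposition 2:** For the network of Section 4.1, the following are equivalent.

(a) The formula $\varphi$ is satisfiable.

(b) Some state has $c(x)\ge 4q+1$.

(c) Some local minimum has $x_s\ne x_t$.

**Proof:** (a) ⇒ (b). Fix a satisfying assignment and choose one true occurrence in each clause. Give these occurrences and $t$ the sign $+1$, and give all other nodes the sign $-1$. Then $x_s\ne x_t$, $|A|=m$ and $e(A)=0$. By (2), $c(x)=4q+1$.

(b) ⇒ (c). Let $x$ maximize $c$. Then $x$ is a local minimum and $c(x)>4q$. The first line of (2) is at most $4q$, so $x_s\ne x_t$.

(c) ⇒ (a). Let $x$ be a local minimum with $x_s\ne x_t$. If two members of $A$ were in conflict, flipping one of them would lower $e(A)$ by at least $1$ and $|A|$ by exactly $1$. By (2) this would raise $c$ by at least $4-2>0$. Hence $e(A)=0$.

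Flipping $s$ leaves $A$ unchanged and removes the term $2|A|-2m+1$ from (2). This flip cannot raise $c$, so the term is nonnegative, and $|A|\ge m$.

No two members of $A$ share a clause, so $A$ meets all $m$ clauses. No two are negations of each other, so they can all be made true. Thus $\varphi$ is satisfiable. $\blacksquare$

We now obtain Propositions 3, 4 and 7 of [BK].

**Proposition 3 (Main Theorem):** The RS and GMD problems are strongly NP-complete, and the Global Minimum problem is NP-hard. These statements hold even when every edge weight is a positive integer less than $2N$.

**Proof:** Both decision problems are in NP, since a state can be checked by evaluating $J$ at that state and at its $N$ neighbors.

By the equivalence of (a) and (c), the construction reduces satisfiability to RS.

For GMD, put $K=2T-4(4q+1)$. By (1), condition (b) says that $J(x)\le K$ for some $x$. It remains to check that $K$ is negative and polynomially bounded. Summing the rows of Figure 1 gives

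$$T=2q+n+(4q-n)+(n-2m+1)=6q+n-2m+1 .$$

Hence $K=2n-4q-4m-2$. This is negative because $2q\ge n$, and $|K|=O(N^2)$. So the construction also reduces satisfiability to GMD, and Cook's theorem gives both completeness statements.

Finally, given a global minimum, we can decide GMD by comparing its energy with $K$. $\blacksquare$

The result for RS does not depend on how ties are treated. In our network, (2) shows that $c(x)$ is odd whenever $x_s\ne x_t$. From such a state, flipping $s$ or $t$ makes $c$ even, and flipping an occurrence changes $c$ by $2$ modulo $4$. No flip leaves the energy unchanged. Condition (c) therefore has the same meaning for strict local minima, and for fixed points of the Threshold Law of [BK] under any rule for breaking ties.

## 6. Summary

We have derived the hardness results of [BK] for the GMD, Global Minimum and RS problems from Cook's theorem, using one network and the identity (2). No intermediate hard problem and no large integers are needed.

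The networks in the reduction also show the difference between two tasks.

1. Finding some local minimum is easy. Each improving flip raises the integer $c$, which lies between $0$ and $T=O(N^2)$.
2. Deciding whether some local minimum separates $s$ from $t$ is NP-complete.

The hardness of relative signs therefore does not come from slow convergence or from large weights. It is already present in networks where every sequence of improving flips ends after $O(N^2)$ steps.
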